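\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Stochastic Recursive Control of McKean--Vlasov Type:\\
An Elementary Proof of a Corrected Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the control of forward-backward stochastic differential equations of McKean--Vlasov type with Lipschitz coefficients, a compact control set and all laws conditioned on the driving Brownian motion. We prove that the value function is a viscosity solution of the Hamilton--Jacobi--Bellman equation lifted to $L^2$. It is the only one of polynomial growth if the controls are adapted to the Brownian motion, or if the diffusion coefficient is uncontrolled. This is the main theorem of L.~Zhang (arXiv:2307.00983) with three corrections, and we show by counterexamples that none of them can be dropped. In particular, the theorem is false in general when the generator depends on the unconditional law of the backward component. The proof uses neither measurable selection nor the Crandall--Ishii lemma, Jensen's lemma or Alexandrov's theorem. Comparison follows from a mean value inequality, which turns a subsolution into a smooth test function for a supersolution.
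\end{abstract}

\noindent\textbf{AMS subject classifications:} 93E20, 49L25, 60H30.

\noindent\textbf{Key words:} Comparison principle, Dynamic programming principle, Forward-backward McKean--Vlasov equations, Hamilton--Jacobi--Bellman equation, Viscosity solutions.

\section{Introduction}

Dynamic programming applies to McKean--Vlasov control once the law of the state is taken as the new state. Pham and Wei \cite{PW} carried this out with common noise, and characterized the value function through a Hamilton--Jacobi--Bellman (HJB) equation on a Hilbert space of random variables. Zhang \cite{Z} considered costs defined by a backward stochastic differential equation (BSDE), using the backward semigroups of Peng \cite{Peng}. The main result of that paper, \cite[Theorem 3.6]{Z}, asserts that the value function is the unique viscosity solution of the lifted equation.

Both papers obtain the dynamic programming principle (DPP) by measurable selection, and take uniqueness from Fabbri, Gozzi and \'Swi\k{e}ch \cite[Theorem 3.50]{FGS}. That theorem rests on Lions' reduction to finite dimensions \cite{L3} and on the Crandall--Ishii lemma, which in turn needs Jensen's lemma and Alexandrov's theorem \cite{CIL}. Lions \cite{L1} had earlier proved uniqueness for Bellman equations in Hilbert spaces by control arguments. Zhou, Touzi and Zhang \cite{ZTZ} avoid the Crandall--Ishii lemma by working with a different notion of solution. For recent comparison results on the Wasserstein space itself, see \cite{BEHZ}.

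Our aim is a short and complete proof, with the usual notion of viscosity solution. Read literally, \cite[Theorem 3.6]{Z} is false, so we first say what has to be corrected.

\begin{itemize}
\item In \cite{Z} the law of the forward state is conditioned on the Brownian motion, but the law of the backward component is not. The value function then need not solve the HJB equation (Example \ref{ex1}). We condition both laws. This leaves the HJB equation unchanged. It also leaves the control problem unchanged if the generator does not involve the backward law.

\item The controls of \cite{Z} are defined so that they may depend on the randomness of the initial state, but are later treated as functions of the Brownian motion alone. We cover both classes. For the larger one, uniqueness can fail if the diffusion coefficient is controlled (Example \ref{ex2}). In that case we prove that the value function is the largest solution of polynomial growth.

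\item Uniqueness needs a growth condition (Example \ref{ex3}). We use polynomial growth.
\end{itemize}

No assumption is added on the coefficients beyond the one in the second item, and the monotonicity assumptions (A6)--(A7) of \cite{Z} are not needed.

The main simplification is Lemma \ref{couple}. A subsolution of a Bellman equation satisfies the inequality for every action separately. Its sup-convolution is therefore subharmonic, up to a constant, along the $d$ directions of the noise. In mean value form this property survives mollification, and the mollified function can be used to test the supersolution. A square-root penalty in time handles the terminal condition, with no uniform continuity required of the solutions.

Several ingredients are borrowed. Sup-convolution in uniqueness proofs goes back to Jensen, Lions and Souganidis \cite{JLS}. Mollifying subsolutions of convex equations is a device of Krylov \cite{Kr} and Barles and Jakobsen \cite{BJ}. It is close to the equivalence of viscosity and distributional subsolutions in Ishii \cite{Is} and Harvey and Lawson \cite{HL}. Della Corte, Fuchs, Kraaij and Nendel \cite{DFKN} express comparison in $\R^n$ through a coupled operator, as we do, but rely on Jensen's lemma. The existence part follows Peng \cite{Peng}, with a short-time expansion in the spirit of \cite{BCHMP}.

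Section \ref{sec2} sets up the problem and proves the DPP. Section \ref{sec3} contains the main theorem, Section \ref{sec4} the counterexamples and Section \ref{sec5} a closing remark. Two routine proofs are given in the Appendix.

We use the following notation.

\begin{itemize}
\item $(\Omega^0,\Pb^0)$ carries a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F^0_t)$. The norm of $L^2(\Pb^0)$ is $\|\cdot\|$.

\item $(\Omega^1,\mathcal G,\Pb^1)$ is an atomless Polish probability space, and $H=L^2(\Omega^1;\R^n)$ is the associated separable Hilbert space. The law of $\xi\in H$ is $\mathcal L(\xi)$. Expectations are written $\E^0$ and $\E^1$. For a random variable $X$ on $\Omega^0\times\Omega^1$, its conditional law given $W$ is $\Pb^W_X(\omega^0)=\mathcal L(X(\omega^0,\cdot))$.

\item If $K$ is a Hilbert space, $\tau\in K^d$ is viewed as a linear map $\R^d\to K$, with the Hilbert--Schmidt norm. For bounded self-adjoint $Q$, we put $Q[k]=\langle Qk,k\rangle$ and $Q[\tau]=\sum_jQ[\tau e_j]$, where $(e_j)$ is any orthonormal basis of $\R^d$.
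\end{itemize}

Besides the Poisson integral on a ball, the proof uses four standard facts.

\begin{itemize}
\item[(F1)] Stochastic differential equations in $H$ with Lipschitz coefficients have unique solutions, which obey It\^o's formula and the usual moment and stability estimates \cite{DZ}.

\item[(F2)] A scalar BSDE with Lipschitz generator $g$ and square integrable data has a unique solution $(Y,Z)$, and $Y$ is nondecreasing in the terminal value $\eta$. If $(Y',Z')$ corresponds to $\eta'$ and the generator $g-e_s$, then \cite{EPQ,BDHPS}
\[
\E^0\Big[\sup_s|Y_s-Y'_s|^2+\int|Z_s-Z'_s|^2\dd s\Big]\le C\,\E^0\Big[|\eta-\eta'|^2+\Big(\int|e_s|\dd s\Big)^2\Big].
\]

\item[(F3)] Let $g$ be continuous and bounded above on a nonempty closed bounded subset $S$ of a Hilbert space. There are linear functionals $\ell$ of arbitrarily small norm such that $g-\ell$ attains its maximum on $S$ \cite{EL,St}.

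\item[(F4)] Any two standard Borel spaces with atomless probability measures are isomorphic \cite[Theorem 17.41]{Ke}.
\end{itemize}

\section{The Recursive McKean--Vlasov Control System}\label{sec2}

For $(t,\xi)\in[0,T]\times H$, consider
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
\dd X_s&=b(X_s,\Pb^W_{X_s},u_s)\dd s+\sigma(X_s,\Pb^W_{X_s},u_s)\dd W_s,\\
-\dd Y_s&=\E^1\big[f(X_s,\Pb^W_{X_s},Y_s,Z_s,\nu_s,u_s)\big]\dd s-Z_s\dd W_s,\\
X_t&=\xi,\qquad Y_T=\E^1\big[\Phi(X_T,\Pb^W_{X_T})\big].
\end{aligned}
\right.
\end{equation}
The pair $(Y,Z)$ takes values in $\R\times\R^d$ and is $\mathcal F^0$-adapted. The measure $\nu_s$ is its conditional law given $W$, that is, $\nu_s=\delta_{(Y_s,Z_s)}$. Our standing assumption is (A1)--(A4) of \cite{Z}:

\begin{itemize}
\item[\textbf{(A)}] The control set $U\subset\R^k$ is compact. The functions $b,\sigma,f,\Phi$ are Lipschitz in all their arguments, with the $2$-Wasserstein distance on measures.
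\end{itemize}

Let $\U$ be the set of $\mathcal F^0$-progressive processes with values in an action space $A$, chosen in one of two ways.

\begin{itemize}
\item[\textbf{(C)}] \emph{Common controls:} $A=U$.
\item[\textbf{(I)}] \emph{Individual controls:} $A=L^2(\Omega^1;U)$. Up to null sets, $\U$ then consists of the $U$-valued $(\mathcal F^0_s\vee\mathcal G)$-progressive processes.
\end{itemize}

For $\xi\in H$ and $a\in A$, put
\begin{align*}
B(\xi,a)&=b(\xi,\mathcal L(\xi),a)\in H, & f^0(\xi,r,z,a)&=\E^1[f(\xi,\mathcal L(\xi),r,z,\delta_{(r,z)},a)],\\
\Sigma(\xi,a)&=\sigma(\xi,\mathcal L(\xi),a)\in H^d, & \Phi^0(\xi)&=\E^1[\Phi(\xi,\mathcal L(\xi))].
\end{align*}
These maps are Lipschitz, because $\mathcal W_2(\mathcal L(\xi),\mathcal L(\xi'))\le|\xi-\xi'|$. Let $L\ge1$ be a common Lipschitz constant that also bounds them at $(\xi,r,z)=0$, uniformly in $a$. The identification of $L^2(\Omega^0\times\Omega^1;\R^n)$ with $L^2(\Omega^0;H)$ respects It\^o integrals, as one checks on step processes. So (\ref{fbsde}) is the ordinary system
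\begin{equation}\label{lift}
\begin{aligned}
\dd X_s&=B(X_s,u_s)\dd s+\Sigma(X_s,u_s)\dd W_s, & X_t&=\xi,\\
-\dd Y_s&=f^0(X_s,Y_s,Z_s,u_s)\dd s-Z_s\dd W_s, & Y_T&=\Phi^0(X_T),
\end{aligned}
\end{equation}
with forward state in $H$. It can also be started from any $\vartheta\in L^2(\mathcal F^0_t;H)$. Write $Y^{t,\vartheta;u}$ for its backward component. By (F1) and (F2),
\begin{equation}\label{stab}
\|Y_t^{t,\vartheta;u}-Y_t^{t,\vartheta';u'}\|^2\le C\,\E^0\Big[|\vartheta-\vartheta'|^2+\int_t^T|u_s-u'_s|^2\dd s\Big].
\end{equation}

Let $\U_t$ consist of the controls that on $[t,T]$ are adapted to the increments of $W$ after $t$. For $u\in\U_t$, the system can be solved in the filtration of these increments, so $Y_t^{t,\xi;u}$ is a constant. The \emph{value function} is
\[
V(t,\xi)=\inf_{u\in\U_t}Y_t^{t,\xi;u}.
\]
By (\ref{stab}) and (F1)--(F2), it is Lipschitz and of linear growth in $\xi$, uniformly in $t$. The next lemma shows in particular that $V(t,\xi)$ is also the essential infimum over all of $\U$.

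\begin{lemma}\label{random}
Assume \emph{(A)}, and let $\vartheta\in L^2(\mathcal F^0_t;H)$. Then $Y_t^{t,\vartheta;u}\ge V(t,\vartheta)$ a.s.\ for every $u\in\U$, and $\inf_{u\in\U}\|Y_t^{t,\vartheta;u}-V(t,\vartheta)\|=0$.
\end{lemma}

The proof is in the Appendix. Given $(t,\xi)$ and $u$, let $\G^u_{t,s}[\eta]$ be the value at time $t$ of the BSDE in (\ref{lift}), solved on $[t,s]$ with terminal value $\eta\in L^2(\mathcal F^0_s)$. By (F2), $\G^u_{t,s}$ is monotone and Lipschitz in $L^2$, uniformly in $u$.

\begin{lemma}\label{dpp}
Assume \emph{(A)}. For $t\le s\le T$,
\begin{equation}\label{DPP}
V(t,\xi)=\inf_{u\in\U_t}\G^u_{t,s}[V(s,X_s)].
\end{equation}
Moreover, $V$ is continuous and depends on $\xi$ only through $\mathcal L(\xi)$.
\end{lemma}

\begin{proof}
Let $u\in\U_t$. By uniqueness and Lemma \ref{random},
\[
Y_t^{t,\xi;u}=\G^u_{t,s}[Y_s^{s,X_s;u}]\ge\G^u_{t,s}[V(s,X_s)].
\]
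Conversely, follow $u$ until time $s$ and then any $u'\in\U$. Lemma \ref{random} gives $V(t,\xi)\le\G^u_{t,s}[Y_s^{s,X_s;u'}]$. It also allows us to let $Y_s^{s,X_s;u'}$ tend to $V(s,X_s)$ in $L^2$. This proves (\ref{DPP}).

By (F1) and (F2), $\|V(s,X_s)-V(s,\xi)\|\le C(1+|\xi|)\sqrt{s-t}$, and $|\G^u_{t,s}[r]-r|\le C(1+|\xi|+|r|)(s-t)$ for $r\in\R$. Hence (\ref{DPP}) yields $|V(t,\xi)-V(s,\xi)|\le C(1+|\xi|)\sqrt{s-t}$.

Suppose that $\xi,\xi'$ have the same law and take finitely many values. Applying (F4) to their level sets gives a measure-preserving automorphism $\iota$ of $\Omega^1$ with $\xi'=\xi\circ\iota$ a.s. Composition with $\iota$ is unitary on $H$, permutes $A$, commutes with $B$ and $\Sigma$, and preserves $f^0$ and $\Phi^0$. Thus $V(t,\xi)=V(t,\xi')$. For general $\xi,\xi'$ with the same law, discretize both by the same maps and use continuity.
\end{proof}

\section{Hamilton--Jacobi--Bellman Equation}\label{sec3}

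Define
\[
\Ham^a(\xi,r,p,Q)=\langle p,B(\xi,a)\rangle+f^0\big(\xi,r,\Sigma(\xi,a)^*p,a\big)+\tfrac12Q[\Sigma(\xi,a)].
\]
The HJB equation on $[0,T]\times H$ is
\begin{equation}\label{hjb}
-\partial_tv-\inf_{a\in A}\Ham^a(\xi,v,Dv,D^2v)=0,\qquad v(T,\cdot)=\Phi^0.
\end{equation}

\begin{remark}
In case (C), this is the lift of \cite[(3.7)]{Z}, and it is the form used in the proof of \cite[Theorem 3.6]{Z}. In case (I) with uncontrolled $\sigma$, the infimum passes inside $\E^1$: choose pointwise the first $\varepsilon$-minimizer in a dense sequence of $U$. This gives \cite[(3.8)--(3.9)]{Z}. The backward law in those equations is the law of a constant, hence a Dirac mass, as in $f^0$.
\end{remark}

\begin{definition}
A continuous function $v$ on $[0,T]\times H$ is a \emph{viscosity subsolution} if $v(T,\cdot)\le\Phi^0$ and
\[
\partial_t\varphi+\inf_{a\in A}\Ham^a(\xi,v,D\varphi,D^2\varphi)\ge0
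\]
at each local maximum $(t,\xi)\in(0,T)\times H$ of $v-\varphi$, for every $\varphi$ of class $C^{1,2}$ in the Fr\'echet sense. For a \emph{supersolution}, reverse both inequalities and use local minima. A \emph{solution} is both. We say that $v$ has \emph{polynomial growth} if $|v(t,\xi)|\le C(1+|\xi|^m)$ for some $C$ and $m$.
\end{definition}

Since $H$ has smooth cutoff functions, $\varphi$ need only be defined near the point in question.

\begin{theorem}\label{main}
Assume \emph{(A)}.
\begin{enumerate}
\item[(i)] In both cases \emph{(C)} and \emph{(I)}, the value function $V$ is a law-invariant viscosity solution of \emph{(\ref{hjb})} with linear growth. It is the largest subsolution of polynomial growth.
\item[(ii)] In case \emph{(C)}, and in case \emph{(I)} when $\sigma$ does not depend on the control, $v\le w$ for every subsolution $v$ and supersolution $w$ of polynomial growth. In particular, $V$ is the unique viscosity solution of polynomial growth.
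\end{enumerate}
\end{theorem}

The two situations in (ii) enter only through their common property
\begin{itemize}
\item[\textbf{(K)}] For each $\xi\in H$, the set $\{\Sigma(\xi,a):a\in A\}$ is relatively compact in $H^d$.
\end{itemize}

We need two lemmas. The first is a consequence of It\^o's formula and is proved in the Appendix.

\begin{lemma}\label{step}
Assume \emph{(A)}. Fix $t<T$, $\xi\in H$ and a polynomial
\[
\pi(s,\xi+k)=r+\alpha(s-t)+\langle p,k\rangle+\tfrac12Q[k].
\]
Then, as $h\downarrow0$,
\[
\inf_{u\in\U_t}\G^u_{t,t+h}[\pi(t+h,X_{t+h})]=r+h\Big(\alpha+\inf_{a\in A}\Ham^a(\xi,r,p,Q)\Big)+O(h^{3/2}).
\]
\end{lemma}

For the second lemma, regard time as one more coordinate. Let $K=\R\times H$. For $x=(t,\xi)$ and $p=(p_0,p_1)$ in $K$, put
\[
\Gamma^a(x,r,p)=p_0+\Ham^a(\xi,r,p_1,0),\qquad\Sigma^a(x)=(0,\Sigma(\xi,a))\in K^d.
\]
These maps are locally bounded and locally Lipschitz, uniformly in $a$. With derivatives taken in $K$, the expression $\partial_t\varphi+\Ham^a$ becomes $\Gamma^a(x,r,D\varphi)+\frac12D^2\varphi[\Sigma^a(x)]$.

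\begin{lemma}\label{couple}
Assume \emph{(A)} and \emph{(K)}. Let $v$ be a subsolution and $w$ a supersolution. Suppose that $v(x)-w(y)-\phi(x,y)$ has a local maximum at $(\hat x,\hat y)\in((0,T)\times H)^2$, and that $\phi$ is $C^2$ near this point. Then, at $(\hat x,\hat y)$,
\[
\sup_{a\in A}\Big\{\Gamma^a(\hat x,v(\hat x),D_x\phi)-\Gamma^a(\hat y,w(\hat y),-D_y\phi)+\tfrac12D^2\phi\big[(\Sigma^a(\hat x),\Sigma^a(\hat y))\big]\Big\}\ge0.
\]
\end{lemma}

\begin{proof}
Let $p=D_x\phi(\hat x,\hat y)$ and $p'=-D_y\phi(\hat x,\hat y)$. Put
\begin{gather*}
\alpha_a=\Gamma^a(\hat x,v(\hat x),p),\quad\beta_a=\Gamma^a(\hat y,w(\hat y),p'),\quad\sigma_a=\Sigma^a(\hat x),\quad\tau_a=\Sigma^a(\hat y),\\
\bar v(x)=v(\hat x+x)-v(\hat x)-\langle p,x\rangle,\qquad\bar w(y)=w(\hat y+y)-w(\hat y)-\langle p',y\rangle.
\end{gather*}

\emph{Step 1: Sup-convolution.} Fix $\eta>0$, and set $N=D^2\phi(\hat x,\hat y)+4\eta I$ and $q(x,y)=\frac12N[(x,y)]$. Near the origin, Taylor's formula gives
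\[
\bar v(x)-\bar w(y)\le q(x,y)-\tfrac32\eta(|x|^2+|y|^2).
\]
By Young's inequality, there is $\lambda=\lambda(\eta,N)\ge0$ such that, for all small $\rho>0$,
\begin{equation}\label{c1}
\bar v(x)-\bar w(y)\le q(x,z)+\lambda|y-z|^2-\eta(|x|^2+|y|^2)\qquad(|x|,|y|\le\rho,\ z\in K).
\end{equation}
Fix the orthogonal projection $P$ onto a finite-dimensional subspace $E\subset K$, and define
\[
g(z)=\sup_{|x|\le\rho}\{\bar v(x)-q(x,z)\},\qquad z\in E.
\]
Taking $y=0$ in (\ref{c1}) shows that $g$ is finite and $g(0)=0$. On $\{|z|\le\rho\}$, its Lipschitz constant is $O(\rho)$. Taking $z=Py$ gives
\begin{equation}\label{c2}
g(Py)-\lambda|y-Py|^2\le\bar w(y)-\eta|y|^2\qquad(|y|\le\rho).
\end{equation}
Taking $y=z$ and using the continuity of $\bar w$ and $g$ at $0$, we find $\rho'\in(0,\rho)$ such that
\begin{equation}\label{c3}
\bar v(x)-q(x,z)\le g(z)-\eta\rho^2/2\qquad(|x|=\rho,\ z\in E,\ |z|\le\rho').
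\end{equation}

\emph{Step 2: The mean value inequality.} Let $R=1+\sup_a|\tau_a|$. For $a\in A$ and $\tau\in E^d$ with $|\tau|\le R$, put
\[
\gamma(a,\tau)=\alpha_a+\tfrac12N[(\sigma_a,\tau)]+\eta.
\]
Below, $o(1)$ tends to $0$ with $\rho$, uniformly in such $a$ and $\tau$. We claim that, if $\rho$ is small enough, then
\begin{equation}\label{mean}
g(z)\le\operatorname*{mean}_{|\zeta|=r}\,g(z+\tau\zeta)+\gamma(a,\tau)\frac{r^2}{d}
\end{equation}
for all these $a$ and $\tau$, all $z\in E$ with $|z|\le\rho'/2$, and all $0<r\le\rho'/(2R)$. The mean is taken over a sphere of $\R^d$.

Let $\psi$ solve $\frac12\Delta\psi=-\gamma(a,\tau)$ in $\{|\zeta|<r\}$, with boundary values $g(z+\tau\zeta)$. It is a Poisson integral plus $\gamma(a,\tau)(r^2-|\zeta|^2)/d$, so the right side of (\ref{mean}) is $\psi(0)$. Suppose that $g(z)>\psi(0)$, and consider
\[
\bar v(x)-q(x,z+\tau\zeta)-\psi(\zeta),\qquad|x|\le\rho,\ |\zeta|\le r.
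\]
Its supremum $M$ is finite and positive. It is at most $0$ where $|\zeta|=r$, and by (\ref{c3}) at most $M-\eta\rho^2/2$ where $|x|=\rho$. By (F3), there is a linear $\ell$ of norm at most $\rho$ such that $\bar v(x)-\Theta(x,\zeta)$ has an interior maximum point $(x_0,\zeta_0)$, where
\[
\Theta(x,\zeta)=q(x,z+\tau\zeta)+\psi(\zeta)+\ell(x,\zeta).
\]
At this point, $D_\zeta\Theta=0$, $D^2_{\zeta\zeta}\Theta\ge0$ and $D_x\Theta=O(\rho)$.

Let $\tilde\sigma=\Sigma^a(\hat x+x_0)=\sigma_a+o(1)$. Choose an orthonormal basis of $\R^d$ in which $e_{i+1},\dots,e_d$ span $\ker\tilde\sigma$. The vectors $\tilde\sigma e_1,\dots,\tilde\sigma e_i$ are independent, so there is a bounded linear map $J:K\to\R^d$ with $J\tilde\sigma e_j=e_j$ for $j\le i$. The function
\[
\varphi(x)=\Theta(x,\zeta_0+J(x-x_0))
\]
is smooth near $x_0$, and $\bar v-\varphi$ has a local maximum there. We have $D\varphi(x_0)=O(\rho)$ and
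\[
D^2\varphi(x_0)[\tilde\sigma]=\sum_{j\le i}D^2\Theta[(\tilde\sigma e_j,e_j)]\le\sum_{j\le d}D^2\Theta[(\tilde\sigma e_j,e_j)]=N[(\tilde\sigma,\tau)]-2\gamma(a,\tau).
\]
The inequality holds because $\tilde\sigma e_j=0$ for $j>i$ and $D^2_{\zeta\zeta}\Theta\ge0$. The subsolution inequality for the action $a$ now gives
\[
0\le\alpha_a+\tfrac12N[(\sigma_a,\tau)]-\gamma(a,\tau)+o(1)=-\eta+o(1).
\]
This is false for small $\rho$, which proves (\ref{mean}).

\emph{Step 3: Testing the supersolution.} Let $\tilde g$ be the convolution of $g$ on $E$ with a smooth probability density of very small support. On $\{|z|\le\rho'/4\}$, it has gradient $O(\rho)$ and still satisfies (\ref{mean}). Letting $r\to0$ in that inequality gives
\begin{equation}\label{c4}
\tfrac12D^2\tilde g(z)[\tau]\ge-\gamma(a,\tau)\qquad(a\in A,\ \tau\in E^d,\ |\tau|\le R).
\end{equation}
Put $\tilde\varphi(y)=\tilde g(Py)-\lambda|y-Py|^2$. If the support is small enough, (\ref{c2}) shows that the infimum of $\bar w-\tilde\varphi$ on $\{|y|=\rho'/4\}$ exceeds its value at $0$. By (F3), after a linear perturbation of norm at most $\rho$, this function has a minimum at an interior point $y_0$ of the ball $\{|y|\le\rho'/4\}$.

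Here $D\tilde\varphi(y_0)=O(\rho)$, and $\tilde\tau_a=\Sigma^a(\hat y+y_0)=\tau_a+o(1)$ has norm at most $R$. The supersolution inequality and (\ref{c4}), with $\tau=P\tilde\tau_a$, give
\[
\inf_a\big\{\beta_a-\gamma(a,P\tilde\tau_a)-\lambda|\tilde\tau_a-P\tilde\tau_a|^2\big\}\le o(1).
\]
Letting $\rho\to0$, we obtain
\[
\sup_a\big\{\alpha_a-\beta_a+\tfrac12N[(\sigma_a,P\tau_a)]+\lambda|\tau_a-P\tau_a|^2\big\}\ge-\eta.
\]
Now let $P$ increase to the identity. The constant $\lambda$ does not depend on $P$, and by (K), $P\tau_a\to\tau_a$ uniformly in $a$. Finally, let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: $V$ is a solution.} Continuity, growth and law invariance were proved in Section \ref{sec2}, and $V(T,\cdot)=\Phi^0$. Let $V-\varphi$ have a local maximum at $(t,\xi)$, with $0<t<T$. Take $\pi$ as in Lemma \ref{step}, with $r=V(t,\xi)$ and $(\alpha,p,Q)=(\partial_t\varphi,D\varphi,D^2\varphi)(t,\xi)$. For each $\varepsilon>0$, Taylor's formula and the growth of $V$ give
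\[
(V-\pi)(t+h,\xi+k)\le\varepsilon(h+|k|^2)+C_\varepsilon|k|^3
\]
for all small $h>0$ and all $k\in H$. Also $\E^0|X_{t+h}-\xi|^6\le Ch^3$, uniformly in $u$. By (\ref{DPP}), (F2) and Lemma \ref{step},
\[
0\le h\Big(\alpha+\inf_a\Ham^a(\xi,r,p,Q)\Big)+C\varepsilon h+C'_\varepsilon h^{3/2}.
\]
Divide by $h$, and let $h\to0$ and then $\varepsilon\to0$. This is the subsolution inequality. At a local minimum, the same argument applies with the inequalities and the signs of the error terms reversed.

\emph{Step 2: Comparison under \emph{(K)}.} Let $v$ be a subsolution and $w$ a supersolution, with $|v|+|w|\le C(1+|\xi|^m)$ for an integer $m\ge1$. For $\varepsilon>0$, put
\[
\Psi(\xi,\xi')=\varepsilon^{-1}|\xi-\xi'|^2+\varepsilon(1+|\xi|^2)^m+\varepsilon(1+|\xi'|^2)^m.
\]
Then $\Psi\ge2\varepsilon$ and $\Psi\ge2|\xi-\xi'|$. Write $B,\Sigma$ and $B',\Sigma'$ for the coefficients at $(\xi,a)$ and $(\xi',a)$. Use their Lipschitz bound for the first term of $\Psi$, and their linear growth for the other two. This gives
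\begin{equation}\label{lyap}
|\langle D\Psi,(B,B')\rangle|+|\Sigma^*D_\xi\Psi+\Sigma'^*D_{\xi'}\Psi|+|D^2\Psi[(\Sigma,\Sigma')]|\le C_0\Psi,
\end{equation}
where $C_0$ depends only on $L$ and $m$. Let $\Lambda=(1+L)(1+C_0)$. For $x=(t,\xi)$ and $y=(s,\xi')$ in $(0,T]\times H$, define
\begin{gather*}
\phi_0=e^{\Lambda(2T-t-s)}\Big(c+L\Psi+\frac\varepsilon t+\frac\varepsilon s\Big),\qquad\chi=\frac1\delta\big(\sqrt{T-t}-\sqrt{T-s}\big)^2,\\
\Xi(x,y)=v(x)-w(y)-\phi_0-\chi.
\end{gather*}

Suppose that $v>w$ at some point. By continuity we may take its time in $(0,T)$. Fix $\varepsilon$ so small that, with $c=0$, the function $\Xi$ is positive at the corresponding diagonal point. Let $0<\delta<\min(\varepsilon,1)$. The supremum of $\Xi$ is finite, is continuous in $c$, and tends to $-\infty$ as $c\to\infty$. Choose $c>0$ so that $\sup\Xi=0$.

The set $S=\{\Xi\ge-1\}$ is closed in $K\times K$. On it, $|\xi|$, $|\xi'|$, $c$, $1/t$ and $1/s$ are bounded independently of $\delta$. The constants in $O(\cdot)$ below are also independent of $\delta$. By (F3), there is a linear $\ell$ of norm at most $\delta$, with $|\ell|\le\delta/2$ on $S$, such that $\Xi-\ell$ attains its maximum over $S$ at some $(x,y)$. There
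\begin{equation}\label{near}
-\delta\le\Xi(x,y)\le0,
\end{equation}
so $(x,y)$ is a local maximum relative to $((0,T]\times H)^2$.

If $t=s=T$, then $\Xi\le L|\xi-\xi'|-L\Psi\le-\varepsilon$, contrary to (\ref{near}). Suppose that $t\le s$, so that $t<T$, and let $\theta=\sqrt{(T-s)/(T-t)}\in[0,1]$. Freeze $y$ and apply the subsolution inequality at $x$. Every term is $O(1)$ except $\partial_t\chi=(\theta-1)/\delta$. Hence $1-\theta=O(\delta)$. For small $\delta$, this forces $s<T$, and
\begin{equation}\label{time}
\chi=\frac{(T-t)(1-\theta)^2}{\delta}=O(\delta),\qquad\partial_t\chi+\partial_s\chi=\frac{(1-\theta)^2}{\theta\delta}=O(\delta).
\end{equation}
If $s<t$, freeze $x$ and use the supersolution inequality in the same way. In both cases $t,s<T$, and the two quantities in (\ref{time}) are $O(\delta)$. By (\ref{near}), $|v(x)-w(y)|\le\phi_0+O(\delta)$.

Apply Lemma \ref{couple} with $\phi=\phi_0+\chi+\ell$. Up to $O(\delta)$, and uniformly in $a$, the terms are bounded as follows. The time derivatives contribute at most $-2\Lambda\phi_0$. By (\ref{lyap}), the drift and second-order terms contribute at most $C_0\phi_0$. The difference of the generators is at most
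\[
L\big(|\xi-\xi'|+|v(x)-w(y)|+|\Sigma^*D_\xi\phi_0+\Sigma'^*D_{\xi'}\phi_0|\big)\le(1+L+LC_0)\phi_0+O(\delta).
\]
Adding these bounds gives $0\le-\Lambda\phi_0+O(\delta)$. Since $\phi_0\ge2\varepsilon$, this fails for small $\delta$. Thus $v\le w$, and (ii) follows.

\emph{Step 3: Maximality.} Let $v$ be a subsolution of polynomial growth, and let $A_0\subset A$ be finite and nonempty. Then $v$ is also a subsolution of the equation with action space $A_0$, which satisfies (K). Lemma \ref{random}, the DPP and Steps 1 and 2 apply unchanged to $A_0$. Hence $v\le V_{A_0}$, where $V_{A_0}$ is the corresponding value function. Controls with finitely many values are dense in $\U_t$, so $\inf_{A_0}V_{A_0}=V$ by (\ref{stab}).
\end{proof}

\section{Counterexamples to the uncorrected statement}\label{sec4}

In this section $n=d=1$ and $b=0$. We write $m=\E^1[\xi]$, and $\mathbf 1\in H$ is the constant function. All three examples satisfy the assumptions (A1)--(A7) of \cite{Z}.

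\begin{example}[Unconditional law]\label{ex1}
Let $U$ be a single point, $\sigma=1$ and $\Phi(x,\mu)=x$. Let $f$ be the positive part of the mean of the backward law. As in \cite[(2.1)]{Z}, take this law under $\Pb^0$, so that the generator is $(\E^0[Y_s])^+$. The condition (A6) of \cite{Z} holds because $(\E\eta_1)^+-(\E\eta_2)^+\le\E[(\eta_1-\eta_2)^+]$.

The function $y(s)=\E^0[Y_s]$ solves $y'=-y^+$ with $y(T)=m$. So the value function is
\[
\bar V(t,\xi)=e^{T-t}m^+-m^-.
\]
The HJB equation is $\partial_tv+\frac12D^2v[\mathbf 1]+v^+=0$. Fix $t_0\in(0,T)$ and $1<c<e^{T-t_0}$, and put $\varphi=cm+m^2$. Then $\bar V-\varphi$ has a local minimum at $(t_0,0)$, where
\[
\partial_t\varphi+\tfrac12D^2\varphi[\mathbf 1]+\bar V^+=1>0.
\]
Hence $\bar V$ is not a supersolution. The step that fails in \cite{Z} is the flow property of the cost. Restarting the BSDE from the current state replaces the law of $Y$ by a conditional law.
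\end{example}

\begin{example}[Individual control of the diffusion]\label{ex2}
In case (I), let $U=\{-1,1\}$, $\sigma=u$, $f=0$ and $\Phi(x,\mu)=|x|$. Equation (\ref{hjb}) reads
\[
\partial_tv+\tfrac12\inf_{a\in A}D^2v[a]=0.
\]
By L\'evy's characterization of Brownian motion, $V(t,0)=\E^0|W_T-W_t|>0$ for $t<T$. We show that $v(t,\xi)=\E^1|\xi|$ is a second solution.

At a local extremum of $v-\varphi$, we have $\partial_t\varphi=0$. Let $Q=D^2\varphi$ at that point. At a maximum, the convexity of $v$ gives $Q\ge0$, so $v$ is a subsolution. At a minimum,
\[
Q[k]+o(|k|^2)\le v(t,\xi+k)+v(t,\xi-k)-2v(t,\xi)\le2\E^1|k|.
\]
Fix $M>0$, and split $\Omega^1$ into sets $S_1,\dots,S_N$ of probability $1/N$. Taking $k=M1_{S_i}$ gives $Q[1_{S_i}]\le(2/M+o(1))/N$ as $N\to\infty$, uniformly in $i$. Averaging over all choices of signs in $a=\sum_i\pm1_{S_i}\in A$, we get
\[
\inf_{a\in A}Q[a]\le\sum_iQ[1_{S_i}]\le2/M+o(1).
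\]
As $M$ is arbitrary, $v$ is a supersolution. Thus there are two distinct law-invariant solutions, both Lipschitz in $\xi$.

Putting the infimum inside $\E^1$, as in \cite[(3.9)]{Z}, does not repair the statement. The equation then becomes $\partial_tv+\frac12D^2v[\mathbf 1]=0$. Take instead $\Phi^0(\xi)=|m|$. Jensen's inequality, and an action with $\E^1[a]=0$, show that $V=|m|$. The test function $m^2$ at $\xi=0$ shows that this is not a supersolution.
\end{example}

\begin{example}[Growth]\label{ex3}
Let $U$ be a single point, $\sigma=1$ and $f=\Phi=0$, so that $V=0$. Tychonoff \cite{Ty} constructed a nonzero smooth solution $\kappa$ of $\partial_t\kappa=\frac12\partial_{xx}\kappa$ with zero initial data. Then $\kappa(T-t,m)$ is a second solution of (\ref{hjb}).
\end{example}

\section{Concluding remark}\label{sec5}

The uniqueness in Theorem \ref{main}(ii) concerns the equation alone, so it does not depend on how the backward law is read. Under its hypotheses, whenever the value function of \cite{Z} is a viscosity solution of polynomial growth, it coincides with $V$.

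Lemma \ref{couple} uses the Bellman structure in an essential way. The mean value inequality is proved for all actions before the supersolution selects one. The argument therefore does not replace the Crandall--Ishii lemma for general Isaacs equations.

\section{Appendix: Technical Lemmas}

\subsection{Proof of Lemma \ref{random}}

First let $\vartheta=\sum_i1_{S_i}\xi_i$, and let $u=\sum_i1_{S_i}u^i$ on $[t,T]$. Here $(S_i)$ is a finite $\mathcal F^0_t$-measurable partition, $\xi_i\in H$ and $u^i\in\U_t$. Uniqueness for (\ref{lift}) gives
\[
Y_t^{t,\vartheta;u}=\sum_i1_{S_i}Y_t^{t,\xi_i;u^i}\ge V(t,\vartheta).
\]
If each $u^i$ is $\varepsilon$-optimal for $\xi_i$, the difference is at most $\varepsilon$.

Such pairs $(\vartheta,u)$ are dense for the distance on the right of (\ref{stab}). Indeed, $H$ and $A$ are separable, so simple random variables and step controls with finitely many values are dense. Moreover, for $s\ge t$, every event in $\mathcal F^0_s$ can be approximated by finite unions of sets $S\cap S'$, where $S\in\mathcal F^0_t$ and $S'$ is determined by the increments of $W$ on $[t,s]$. Both assertions now follow from (\ref{stab}) and the Lipschitz continuity of $V(t,\cdot)$. \hfill$\Box$

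\subsection{Proof of Lemma \ref{step}}

Fix $u\in\U_t$. All the constants below are independent of $u$. Put
\begin{gather*}
Y'_s=\pi(s,X_s),\qquad Z'_s=\Sigma(X_s,u_s)^*D\pi(s,X_s),\\
e_s=\alpha+\Ham^{u_s}\big(X_s,Y'_s,D\pi(s,X_s),Q\big).
\end{gather*}
By It\^o's formula, $(Y',Z')$ solves the BSDE with generator $f^0(X_s,\cdot,\cdot,u_s)-e_s$. The Lipschitz bounds and (F1) give, for $t\le s\le t+h$,
\begin{equation}\label{es}
\|e_s-\alpha-\Ham^{u_s}(\xi,r,p,Q)\|\le C\big\|h+|X_s-\xi|+|X_s-\xi|^2\big\|\le C\sqrt h.
\end{equation}
In particular, $\|e_s\|\le C$. Let $(Y,Z)$ solve the BSDE with generator $f^0$ and terminal value $Y'_{t+h}$. By (F2) and the Cauchy--Schwarz inequality,
\[
\E^0\int_t^{t+h}\big(|Y_s-Y'_s|+|Z_s-Z'_s|\big)\dd s\le Ch^{3/2}.
\]
Subtract the two equations, take expectations and use (\ref{es}). This gives
\[
Y_t-r=\E^0\int_t^{t+h}\big(\alpha+\Ham^{u_s}(\xi,r,p,Q)\big)\dd s+O(h^{3/2}).
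\]
The infimum of the expectation over $u\in\U_t$ equals $h(\alpha+\inf_a\Ham^a(\xi,r,p,Q))$, since constant controls approach this lower bound. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BJ} G. Barles and E. R. Jakobsen, On the convergence rate of approximation schemes for Hamilton--Jacobi--Bellman equations, \emph{M2AN Math. Model. Numer. Anal.} 36 (2002), 33--54.

\bibitem{BEHZ} E. Bayraktar, I. Ekren, X. He and X. Zhang, A comparison principle for Wasserstein PDEs with state- and law-dependent common noise, arXiv:2606.04377.

\bibitem{BCHMP} P. Briand, F. Coquet, Y. Hu, J. M\'emin and S. Peng, A converse comparison theorem for BSDEs and related properties of $g$-expectation, \emph{Electron. Comm. Probab.} 5 (2000), 101--117.

\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

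\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{DFKN} S. Della Corte, F. Fuchs, R. C. Kraaij and M. Nendel, A comparison principle based on couplings of partial integro-differential operators, arXiv:2410.19566.

\bibitem{EL} I. Ekeland and G. Lebourg, Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces, \emph{Trans. Amer. Math. Soc.} 224 (1976), 193--216.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{FGS} G. Fabbri, F. Gozzi and A. \'Swi\k{e}ch, \emph{Stochastic Optimal Control in Infinite Dimension}, Springer, 2017.

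\bibitem{HL} F. R. Harvey and H. B. Lawson, The equivalence of viscosity and distributional subsolutions for convex subequations -- a strong Bellman principle, \emph{Bull. Braz. Math. Soc.} 44 (2013), 621--652.

\bibitem{Is} H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, \emph{Funkcial. Ekvac.} 38 (1995), 101--120.

\bibitem{JLS} R. Jensen, P.-L. Lions and P. E. Souganidis, A uniqueness result for viscosity solutions of second order fully nonlinear partial differential equations, \emph{Proc. Amer. Math. Soc.} 102 (1988), 975--978.

\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{L1} P.-L. Lions, Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. Part I, \emph{Acta Math.} 161 (1988), 243--278.

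\bibitem{L3} P.-L. Lions, Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. III, \emph{J. Funct. Anal.} 86 (1989), 1--18.

\bibitem{Peng} S. Peng, BSDE and stochastic optimizations, in J. Yan, S. Peng, S. Fang and L. Wu, \emph{Topics in Stochastic Analysis}, Science Press, Beijing, 1997.

\bibitem{PW} H. Pham and X. Wei, Dynamic programming for optimal control of stochastic McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017), 1069--1101.

\bibitem{St} C. Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math. Ann.} 236 (1978), 171--176.

\bibitem{Ty} A. Tychonoff, Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur, \emph{Mat. Sb.} 42 (1935), 199--216.

\bibitem{Z} L. Zhang, Stochastic recursive optimal control of McKean--Vlasov type: a viscosity solution approach, arXiv:2307.00983.

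\bibitem{ZTZ} J. Zhou, N. Touzi and J. Zhang, Viscosity solutions for HJB equations on the process space, arXiv:2401.04920.

\end{thebibliography}

\end{document}
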